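# Change-point recovery by the quantile fused method under gross errors: the exact threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile fused method fits a linear model with change-points by minimizing the check loss plus the total variation of the coefficients. We determine how much contamination it withstands and how long the phases must be. The design is Gaussian, the phase lengths are proportional to the number $p$ of covariates, and a fixed fraction of the responses carry errors of arbitrary size. For one change-point, or several with orthogonal consecutive jumps, the answer is an explicit curve in the plane of tuning parameter and phase length. On one side, the estimate equals the true coefficient at all but $O_{\mathbb P}(1)$ observations. On the other side, it is wrong at a positive fraction of them. Without errors and with the best tuning, an inner phase needs $\pi p/2$ observations, and this formula extends in closed form to non-orthogonal jumps. The error-free threshold also governs stability under any error distribution.

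## 1 Introduction

This paper studies the quantile fused estimator of Ciuperca and Maciak [7]. Its check loss is meant to protect against very large errors. However, since the coefficients may move, the estimator can explain outliers by spurious changes, or dismiss a true phase as a run of outliers. A small penalty invites the first mistake and a large penalty the second. We ask exactly when both are avoided.

In [7] the dimension is fixed, and the changes are located within a distance of larger order than $\log n$, provided that the number of estimated changes is bounded. The least squares version was proposed in [13], with sufficient conditions for consistency in [14, 18]. The case where a whole vector is observed at each time is treated in [5]. For $p=1$, exact recovery is related to a barrier problem for a random walk in [15], and pointwise bounds for the check loss are given in [9, 20]. When the phase lengths are proportional to $p$, exact asymptotics are available for other estimators, based on message passing [3] or sample weighting [4], with location errors measured on the scale $n$.

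Sharp thresholds are known for the correction of gross errors in a model without changes [6, 8], and for total variation recovery from dense Gaussian measurements [2, 19]. Those results do not apply here, because each observation sees only $p$ of the $np$ unknowns.

We compute the threshold for every quantile level, tuning parameter and contamination rate. The problem is first reduced to a time-optimal control problem in a Hilbert ball. This step uses Gordon's comparison theorem [10], with the convexity argument of [17] and its form for several matrices [1]. The control problem is reminiscent of the approximation of a Wiener process by taut strings [12]. The two main new steps are its explicit solution, and a restarting argument which confines the effect of all outliers to $O_{\mathbb P}(1)$ observations around the true changes. Nothing is assumed about the number of estimated changes.

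Section 2 gives the model. Section 3 treats gross errors, Section 4 treats arbitrary error distributions, and Section 5 lists numerical values. The proofs are in the appendix.

## 2 Model and assumptions

The letters $c,C$ denote positive constants not depending on $p$. We write $\|\cdot\|$ for Euclidean, Hilbert and spectral norms, and "whp" for "with probability tending to one". Consider

$$Y_i=x_i^\top\beta_i^*+\varepsilon_i,\qquad i=1,\dots,n,$$

where $1=t_0<t_1<\dots<t_{K+1}=n+1$ and $\beta_i^*=\phi_k\in\mathbb R^p$ on the $k$-th phase $t_{k-1}\le i<t_k$. Put $\mathcal A^*=\{t_1,\dots,t_K\}$. The jumps $\phi_{k+1}-\phi_k$ are deterministic and nonzero, with unit directions $u_k$ and smallest norm $\Delta_{\min}$. Set $u_0=u_{K+1}=0$. Let $\chi_k=1$ for the two end phases and $\chi_k=2$ for inner phases.

With $\rho_\tau(y)=y(\tau-1_{\{y<0\}})$ and $\theta_j=\beta_j-\beta_{j-1}$, the quantile fused estimator $\check\beta$ minimizes

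$$R(\beta)=\sum_{i=1}^n\rho_\tau(Y_i-x_i^\top\beta_i)+\lambda p\sum_{j=2}^n\|\theta_j\|.$$

Statements about $\check\beta$ apply simultaneously to all minimizers.

**Assumptions:**

- **(A1)** The $x_i$ are independent $N(0,I_p)$ vectors.
- **(A2)** $K\ge1$, $\tau\in(0,1)$ and $\lambda>0$ are fixed, $p\to\infty$, and $(t_k-t_{k-1})/p\to\alpha_k\in(0,\infty)$.
- **(A3)** The errors are iid and independent of the design. Their law may depend on $p$, but $\kappa_+=\mathbb P[\varepsilon>0]$ and $\kappa_-=\mathbb P[\varepsilon<0]$ are fixed, and $\kappa=\kappa_++\kappa_-<1$.
- **(A4)** $u_{k-1}^\top u_k\to0$ for $2\le k\le K$.

Unlike the design in [7], (A1) has no intercept. If the covariates are rescaled to norm of order one, as in [7], then (A2) corresponds to a tuning parameter $\lambda_n$ of order $n^{-1/2}$ in that paper. Assumption (A3) says that a fraction $\kappa$ of the responses is corrupted, and it is removed in Section 4. Assumption (A4) is void for $K=1$, and holds in probability for independent uniformly drawn directions. The sizes of the jumps and of the errors are unrestricted.

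## 3 Recovery by the quantile fused method under gross errors

Let $\gamma\sim N(0,1)$, let $\mathcal B=[\tau-1,\tau]$, and let $\Pi$ be the projection onto $\mathcal B$. For $s\ge0$ define

$$P(s)=(1-\kappa)\,\mathbb P[s\gamma\in\mathcal B],\qquad Q(s)=\kappa_+\tau^2+\kappa_-(1-\tau)^2+(1-\kappa)\,\mathbb E[\Pi(s\gamma)^2],$$

$$h(s)=2s^2P(s)-Q(s),\qquad W(s)=\frac{Q(s)}{2P(s)}.$$

Both $h$ and $W$ increase strictly to infinity (Lemma A.3). Let $\lambda_c\ge0$ be the zero of $h$. It vanishes exactly when $\kappa=0$, and $W(\lambda_c)=\lambda_c^2$. For $\lambda>\lambda_c$, let $s_0>\lambda_c$ solve $W(s_0)=\lambda^2$. The threshold $\alpha^*_\chi(\lambda)$, for $\chi\in\{1,2\}$, has two regimes.

*Large penalty:* $s_0^2\ge(2+\chi)\lambda^2$. Let $\bar s\in(\lambda_c,s_0]$ solve $\bar s^2-2W(\bar s)=\chi\lambda^2$, and put

$$\alpha_\chi^*(\lambda)=1/P(\bar s).\tag{1}$$

*Small penalty:* $s_0^2<(2+\chi)\lambda^2$. For $r\in[-1,1]$, define $s=s(r)\in[s_0,2\lambda]$ and $D(r)$ by

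$$(1-r^2)\frac{s^2}{4}+r^2W(s)=\lambda^2,\qquad D(r)=\frac1{2P(s)}-\frac{(1-r^2)\,s\,s'(r)}{2r\,h(s)}.\tag{2}$$

Then put

$$\alpha_2^*(\lambda)=\int_{-1}^1D(r)\,dr,\qquad \alpha_1^*(\lambda)=\frac{1-r_0}{2P(s(r_0))}+\int_{-1}^{r_0}D(r)\,dr.\tag{3}$$

Here $r_0$ is the smallest zero of $(1-r)s(r)^2-2(1-2r)W(s(r))$. When $\chi=1$, this function is negative at $-1$ and positive at $1/2$, so $r_0$ exists.

The first theorem shows that, above the threshold, the gross errors are removed exactly.

**Theorem 3.1.** *Under (A1)–(A4), if $\lambda>\lambda_c$ and $\alpha_k>\alpha^*_{\chi_k}(\lambda)$ for all $k$, then*

$$\lim_{m\to\infty}\liminf_{p\to\infty}\ \mathbb P\big[\check\beta_i=\beta_i^*\text{ for all }i\text{ with }\operatorname{dist}(i,\mathcal A^*)>m\big]=1.$$

*If, in addition, $\kappa=0$, then $\check\beta=\beta^*$ whp.*

In particular, the Hausdorff distance between the estimated and true sets of change-points is $O_{\mathbb P}(1)$. The next theorem shows that both conditions are sharp.

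**Theorem 3.2.** *Under (A1)–(A4), suppose that $\lambda<\lambda_c$, or that $\lambda>\lambda_c$ and $\alpha_k<\alpha^*_{\chi_k}(\lambda)$ for some $k$. Then, whp, $\check\beta_i\ne\beta_i^*$ for at least $cn$ indices.*

**Remark 3.1.** Below $\lambda_c$, no phase length is sufficient. Above $\lambda_c$ the threshold is finite, so every contamination rate $\kappa<1$ can be handled. Large penalties have a cost: (1) gives $\alpha^*_\chi(\lambda)\sim\sqrt{2\pi\chi}\,\lambda/(1-\kappa)$ as $\lambda\to\infty$.

Without errors, the best threshold over all $\lambda$ has a closed form, and (A4) is not needed.

**Theorem 3.3.** *Assume (A1), (A2), $\varepsilon_i=0$, and $u_{k-1}^\top u_k\to c_k\in[-1,1)$ for $2\le k\le K$. For the end phases put $\alpha_k^\circ=\frac12+\frac\pi4$. For the inner phases put*

$$\alpha_k^\circ=\frac{\omega_k}{\sin\omega_k},\qquad\text{where }\omega_k\in(0,\pi)\text{ solves}\quad e^{\omega\tan(\omega/2)}\cos\omega=c_k.$$

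*(i) If $\alpha_k>\alpha_k^\circ$ for all $k$, there is $\lambda_0>0$ such that, whp, $\check\beta=\beta^*$ for all $\lambda\in(0,\lambda_0]$.*

*(ii) If $\alpha_k<\alpha_k^\circ$ for some $k$, the conclusion of Theorem 3.2 holds for each $\lambda>0$.*

Orthogonal jumps give $\alpha_k^\circ=\pi/2$, and the thresholds then sum to $1+K\pi/2$. Thus a model without changes needs $p$ observations, and each change-point costs a further $\pi p/2$. If the change-points were known, each would cost $p$.

## 4 The quantile fused method with arbitrary errors

Under a continuous error law, as in [7], exact recovery cannot be expected. The error-free threshold then separates a bounded estimation error from an error proportional to the jumps. No moments are required.

**Theorem 4.1.** *Assume (A1), (A2) and (A4). Let the errors be iid with any fixed law, independent of the design, and compute $\alpha^*_\chi(\lambda)$ with $\kappa=0$.*

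*(i) If $\alpha_k>\alpha^*_{\chi_k}(\lambda)$ for all $k$, then for each $\eta>0$ there is $C$, not depending on the jumps, such that whp*

$$\max\big\{\|\check\beta_i-\beta_i^*\|:\ \operatorname{dist}(i,\mathcal A^*)>\eta p\big\}\le C.$$

*(ii) If $\alpha_k<\alpha^*_{\chi_k}(\lambda)$ for some $k$, then whp $\|\check\beta_i-\beta_i^*\|\ge c\Delta_{\min}$ for at least $cn$ indices.*

We do not treat equality in the threshold conditions, non-orthogonal jumps in the presence of errors, or the adaptive weights of [7].

## 5 Numerical example

The following values are evaluations of the formulas, not simulations. For $\tau=1/2$, we have $\lambda_c\approx0.17$ when $\kappa=0.1$, and $\lambda_c\approx0.55$ when $\kappa=0.5$. For one change-point, $\kappa=0.1$ and $\lambda=2/3$, formula (1) applies with $\bar s\approx1.00$, and each phase needs about $2.90p$ observations. Theorem 3.3 gives the following thresholds for an inner phase.

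| Angle between the jumps | 30° | 60° | 90° | 120° | 150° | 180° |
|---|---|---|---|---|---|---|
| $\alpha_k^\circ$ | 1.26 | 1.44 | 1.57 | 1.66 | 1.71 | 1.73 |

## Appendix A Proofs

### A.1 Auxiliary lemmas and their proofs

For $w\in\mathcal B^n$ put $z_j=p^{-1}\sum_{i\ge j}w_ix_i$, so that $z_{n+1}=0$ and

$$z_{j+1}=z_j-w_jx_j/p.\tag{4}$$

Call $w$ *dual feasible* if $z_1=0$ and $\|z_j\|\le\lambda$ for all $j$.

**Lemma A.1.** *(i) For dual feasible $w$ and $y_i=Y_i-x_i^\top\beta_i$,*

$$R(\beta)-\sum_iw_iY_i=\sum_i\big[\rho_\tau(y_i)-w_iy_i\big]+p\sum_{j\ge2}\big[\lambda\|\theta_j\|-z_j^\top\theta_j\big].\tag{5}$$

*All brackets are nonnegative, and $\beta$ is a minimizer if and only if they all vanish for some such $w$.*

*(ii) Suppose that $\|z_j\|\le\lambda$ and $z_j^\top\theta_j=\lambda\|\theta_j\|$ for $i<j\le i'$, that these $z_j$ are within $d$ of each other, and that $\beta_{i'}\ne\beta_i$. Then each of them is within $2d$ of $\lambda(\beta_{i'}-\beta_i)/\|\beta_{i'}-\beta_i\|$.*

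**Proof.** Part (i) follows from summation by parts and the subgradient condition. For (ii), average the $z_j$ with weights proportional to $\|\theta_j\|$. The average is a positive multiple of $\beta_{i'}-\beta_i$, is within $d$ of every $z_j$, and has norm in $[\lambda-d,\lambda]$. ∎

**Lemma A.2.** *We have $\max_i|\,\|x_i\|^2/p-1|\to0$ in probability. Whp, the design matrix satisfies $\|X\|\le C\sqrt p$, and hence*

$$\Big\|p^{-1}\sum_{i\in I}w_ix_i\Big\|\le C\|w\|_\infty\sqrt{|I|/p}\qquad\text{for all }I,w.\tag{6}$$

*If $I$ is independent of the design and $\liminf|I|/p>1$, then whp $\sum_{i\in I}|x_i^\top a|\ge cp\|a\|$ for all $a$. On this event, every $y\in\mathbb R^p$ equals $p^{-1}\sum_{i\in I}w_ix_i$ for some $w$ with $\|w\|_\infty\le\|y\|/c$.*

**Proof.** The first assertions are standard Gaussian bounds. The lower bound is a form of Kashin's theorem [11]. For a unit vector $a$, the volume of the $\ell_1$ ball gives $\mathbb P[\sum_I|x_i^\top a|\le2t|I|]\le(Ct)^{|I|}$. The sum is $C|I|$-Lipschitz in $a$ whp, so a union bound over a net of $(C/t)^p$ points suffices when $t$ is small. The last assertion is the dual statement. ∎

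Put $\Phi(s)=sP(s)$. Define $\Upsilon$ on $[\sqrt{Q(0)},1]$ by $\Upsilon(\sqrt{Q(s)})=\Phi(s)$, and by $\Upsilon=\Phi(\infty)$ on $[\sqrt{Q(\infty)},1]$.

**Lemma A.3.** *For $s>0$ we have $\Phi'>0$, $Q'=2s\Phi'$, $h'=2\Phi$ and $W'>0$. The function $s^2-2W(s)$ increases strictly on $(\lambda_c,\infty)$. The function $\Upsilon$ is continuous and concave, $\Upsilon'(\sqrt{Q(s)})=\sqrt{Q(s)}/s$ decreases strictly in $s$, and*

$$\Upsilon(\nu)=\inf_{s>0}\frac{\nu^2+h(s)}{2s}.\tag{7}$$

**Proof.** Take $\gamma$ independent of $\varepsilon$, and let $w(s)$ be the point of $\partial\rho_\tau(\varepsilon)$ nearest to $s\gamma$. Then $Q=\mathbb E[w(s)^2]$, and Gaussian integration by parts gives $\Phi=\mathbb E[\gamma w(s)]$. Therefore

$$h(s)=\mathbb E\max_{w\in\partial\rho_\tau(\varepsilon)}(2s\gamma w-w^2).\tag{8}$$

Differentiation gives $\Phi'=(1-\kappa)\mathbb E[\gamma^21_{\{s\gamma\in\mathcal B\}}]$ and $Q'=2s\Phi'$, whence $h'=2\Phi$. Since $P'<0$, we get $W'>0$. The derivative of $s^2-2W=h/P-s^2$ is $-hP'/P^2$.

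The formula for $\Upsilon'$ follows, and $Q(s)/s^2$ decreases strictly by the definition of $Q$. Finally, (8) gives $Q(s')+h(s)\ge2s\Phi(s')$, with equality at $s=s'$. This proves (7) at $\nu=\sqrt{Q(s')}$. The remaining values follow by letting $s$ and $s'$ tend to $0$ or $\infty$. ∎

We now define the continuous counterpart of (4) on one phase. Let $\mathcal H=\mathbb R^2\oplus L^2[0,T]$. A *passage* of duration $T$ and radius $\lambda$ is a curve

$$\zeta_t=\zeta_0+\nu\,1_{[0,t]}+\int_0^tb_{t'}\,dt',\qquad\|\zeta_t\|\le\lambda,\qquad\zeta_0,\zeta_T\in\mathbb R^2.\tag{9}$$

The controls $\nu:[0,T]\to[0,\infty)$ and $b:[0,T]\to\mathcal H$ are bounded and measurable, and $\nu1_{[0,t]}$ is viewed as an element of $L^2[0,T]$. For an end phase, one endpoint is $0$ and the other has norm $\lambda$. For an inner phase, both have norm $\lambda$ and their cosine is prescribed.

A passage is *admissible* if $\nu_t\in[\sqrt{Q(0)},1]$ and $\|b_t\|\le\Upsilon(\nu_t)$. It is *strict* if $\nu$ is piecewise continuous and $(\nu_t,\|b_t\|)$ stays in a compact subset of

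$$\big\{(\nu,\varphi):\ \sqrt{Q(0)}<\nu<\sqrt{Q(\infty)},\ \ \varphi<\Upsilon(\nu)\big\}.$$

Using the corresponding isometries of $L^2$, a passage can be reversed, or stretched in time by a factor $a$. Stretching replaces $(\nu,\|b\|)$ by $(\nu/\sqrt a,\|b\|/a)$. Strictness survives small stretches and small dilations of $\mathcal H$.

To link passages with the data, take $(T+o(1))p$ consecutive observations. Split them into $L$ consecutive blocks of nearly equal size, with design matrices $X_l$. Let $v_0,v_L\in\mathbb R^p$ be independent of these observations, with Gram matrix converging in probability to that of $\zeta_0,\zeta_T$. Let $\mathcal B_i^\delta=(1-\delta)\mathcal B$ if $\varepsilon_i=0$, and $\mathcal B_i^\delta=\partial\rho_\tau(\varepsilon_i)$ otherwise. Writing $w^l$ for the $l$-th block of $w$, set

$$\Psi_L^\delta=\min\Big\{\sum_{l=1}^L\big\|v_l-v_{l-1}+p^{-1}X_l^\top w^l\big\|:\ w_i\in\mathcal B_i^\delta,\ \|v_l\|\le\lambda\text{ for }0<l<L\Big\}.$$

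**Lemma A.4.** *(i) If a strict passage exists, there is $\delta>0$ such that $\Psi^\delta_L\to0$ in probability for every $L$.*

*(ii) If no admissible passage exists, there are $L$ and $c$ such that $\Psi_L^0\ge c$ whp.*

**Proof.** We use the following form of Gordon's theorem [10]. Let $A,B$ be continuous centered Gaussian processes on a product of two compact sets. Suppose that the covariance of $A$ minus that of $B$ is nonnegative, and vanishes when the first indices agree. Then, for continuous deterministic $f$, $\min\max(A+f)$ is stochastically larger than $\min\max(B+f)$, the minimum being over the first index.

Condition on $v_0,v_L$ and the errors. Take indices $(w,v)$ and $(e_l)$ with $\|e_l\|\le1$. Let $f=\sum_le_l^\top(v_l-v_{l-1})$ and

$$pA=\sum_l\big(w^{l\top}X_le_l+\xi_l\|w^l\|\|e_l\|\big),\qquad pB=-\sum_l\big(\|w^l\|H_l^\top e_l+\|e_l\|\gamma^{l\top}w^l\big),$$

where $\xi_l,H_l,\gamma^l$ are independent standard Gaussians of the appropriate dimensions. The covariance difference at two indices is

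$$p^{-2}\sum_l\big(\|w^l\|\|\tilde w^l\|-w^{l\top}\tilde w^l\big)\big(\|e_l\|\|\tilde e_l\|-e_l^\top\tilde e_l\big)\ge0,$$

and it vanishes if $w=\tilde w$ or $e=\tilde e$. Moreover,

$$\widetilde\Psi:=\min_{w,v}\max_e(B+f)=\min_{w,v}\sum_l\Big(\big\|v_l-v_{l-1}-p^{-1}\|w^l\|H_l\big\|-p^{-1}\gamma^{l\top}w^l\Big)_+.$$

Restricting to the event that all $\xi_l\le0$ gives $\mathbb P[\Psi^\delta_L<t]\le2^L\mathbb P[\widetilde\Psi<t]$. By convexity, the minimum and maximum defining $\Psi^\delta_L$ can be exchanged. Apply the theorem to $-A,-B,-f$ with $e$ as first index, restrict to all $\xi_l\ge0$, and use $\max\min\le\min\max$. This gives $\mathbb P[\Psi^\delta_L>t]\le2^L\mathbb P[\widetilde\Psi>t]$. It therefore suffices to study $\widetilde\Psi$. Let $E_1,\dots,E_L$ divide $[0,T]$ into intervals of length $\ell=T/L$.

*(i)* By strictness, for small $\delta$ there is a piecewise continuous $s_t$ such that the point $w$ of $\mathcal B_i^\delta$ nearest to $s_t\gamma$ satisfies $\mathbb E[w^2]=\nu_t^2$ and $\mathbb E[\gamma w]\ge\|b_t\|$. Choose $w_i$ in this way, with $t=\min(i/p,T)$ and $\gamma=\gamma_i$. By the law of large numbers, $\|w^l\|^2/p\to\int_{E_l}\nu^2$ and $\gamma^{l\top}w^l/p\ge\int_{E_l}\|b\|-o_{\mathbb P}(1)$.

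The Gram matrix of $v_0,v_L,H_l/\sqrt p$ converges to that of $\zeta_0,\zeta_T,\nu1_{E_l}/\|\nu1_{E_l}\|$. Hence an isometric embedding into $\mathbb R^p$ of the span of the latter vectors and the $\zeta_{l\ell}$ matches the two families up to $o_{\mathbb P}(1)$. Let $v_l$ be the image of $\zeta_{l\ell}$ for $0<l<L$. Then (9) gives $\widetilde\Psi=o_{\mathbb P}(1)$.

*(ii)* Let $\psi_L$ be the minimum of

$$\sum_l\big(\|\zeta_{l\ell}-\zeta_{(l-1)\ell}-\nu_l1_{E_l}\|-\ell\Upsilon(\nu_l)\big)_+$$

over $\nu_l\in[\sqrt{Q(0)},1]$ and intermediate points in the ball of radius $\lambda$. Work along subsequences on which the Gram matrices, the frequencies of the error signs, and the empirical versions of (8) for rational $s$ converge almost surely. Any limit point $(\nu_l^2,\varphi_l)$ of $(\|w^l\|^2,\gamma^{l\top}w^l)/(\ell p)$ satisfies $Q(0)\le\nu_l^2\le1$ and $2s\varphi_l-\nu_l^2\le h(s)$. Thus $\varphi_l\le\Upsilon(\nu_l)$ by (7). Any limit of the Gram matrix of the $v_l$ and $H_l/\sqrt p$ can be realized in $\mathcal H$, with $1_{E_l}/\sqrt\ell$ in place of $H_l/\sqrt p$. Hence $\widetilde\Psi\ge\psi_L-o_{\mathbb P}(1)$.

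Suppose that $\psi_L=0$ for every $L$. We obtain admissible step controls whose curves have the required endpoints and stay within $CL^{-1/2}$ of the ball. The admissible controls form a bounded closed convex subset of $L^2[0,T]\times L^2([0,T];\mathcal H)$, and $\zeta_t$ is a continuous affine function of them. A weak limit point therefore gives an admissible passage, a contradiction. ∎

The next lemma verifies candidate solutions of the control problem. It applies both to the functions $P,Q$ above and to the *linear profile* $P=1$, $Q=h=s^2$. Dots denote time derivatives.

An *extremal* consists of Lipschitz functions $s>0,r,Z,N$ and a bounded function $\mu\ge0$ on $[0,T]$, with

$$h(s)>0,\qquad r_{t=0}=1,\qquad r_{t=T}=-1,\qquad Z\le\lambda^2,\qquad\mu(\lambda^2-Z)=0.$$

With $G=1/h(s)$, $\sigma=P(s)/G$, $g=(1-r^2)/(4G)$ and $M=s^2G^2$, they must satisfy, almost everywhere,

$$\dot G=-\mu r,\qquad\dot r=2\mu g-2\sigma G,\qquad\dot g=\sigma r,\tag{10}$$

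$$\dot Z=2\sigma N+Qr,\qquad\dot N=\mu Z+\sigma M-QG,\qquad\dot M=2\mu N.\tag{11}$$

The third equation in (10) follows from the first two. Differentiation shows that $J=Mg-ZG-Nr$ is constant.

**Lemma A.5.** *Given an extremal, let $\zeta_0,\zeta_T\in\mathbb R^2$ satisfy*

$$\|\zeta_0\|^2=Z_0,\qquad\|\zeta_T\|^2=Z_T,\qquad\langle\zeta_0,\zeta_T\rangle=-\frac J{G_T}\exp\int_0^T\frac{\mu(1-r)}{2G}\,dt.\tag{12}$$

*They are joined by a curve (9) with $\nu=\sqrt{Q(s)}$ and $\|b\|=\Phi(s)$. Every curve (9) with the same endpoints, duration $\vartheta T$ and controls $\tilde\nu,\tilde b$ satisfies*

$$\int_0^TG\,(s\Phi-Q)\,dt\le\int_0^TG\,\big(\vartheta s\|\tilde b_{\vartheta t}\|-\sqrt\vartheta\,\nu_t\tilde\nu_{\vartheta t}\big)\,dt.\tag{13}$$

**Proof.** Let $(f_+,k_+)$ and $(f_-,k_-)$ solve $\dot f=\sigma k$, $\dot k=\mu f$, starting from $(0,1)$ and $(1,-G_0)$. Then $f_-k_+-f_+k_-=1$. By uniqueness for the linear system (10),

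$$g=f_+f_-,\qquad r=f_+k_-+f_-k_+,\qquad G=-k_+k_-.$$

Since $f_+(T)>0$ and $g_T=0$, we have $f_-(T)=0$. Also $f_+/k_+=(1-r)/(2G)$, so the last condition in (12) reads $\langle\zeta_0,\zeta_T\rangle=-Jf_+(T)$. Define

$$A_t=\zeta_0+\nu k_+1_{[0,t]},\qquad B_t=\zeta_T/f_+(T)+\nu k_-1_{(t,T]},$$

$$\zeta_t=f_-(t)A_t+f_+(t)B_t,\qquad e_t=k_-(t)A_t+k_+(t)B_t.$$

At each coordinate $t'\in[0,T]$, the pair $(\zeta_t(t'),e_t(t'))$ solves the differential equation, apart from a jump $(\nu_{t'},0)$ at $t=t'$. Thus $\zeta$ has the form (9), with the required endpoints and $b=\sigma e$. Moreover, $\dot e=\mu\zeta$ and $e_t(t)=-\nu_tG_t$.

The homogeneous part of (11) has the basis of solutions $(f_\pm^2,f_\pm k_\pm,k_\pm^2)$ and $(g,r/2,-G)$. The linear form $(Z,N,M)\mapsto Mg-ZG-Nr$ takes the values $0,0,-1/2$ on them. The derivatives of $\|A_t\|^2$ and $\|B_t\|^2$ are $Qk_+^2$ and $-Qk_-^2$, and $\langle A_t,B_t\rangle=-J$. It follows that $(\|\zeta\|^2,\langle\zeta,e\rangle,\|e\|^2)$ solves (11) and gives the linear form the value $J$.

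Its difference from $(Z,N,M)$ is a homogeneous solution. The linear form vanishes on it, and so does its first component at $0$ and at $T$. The difference is therefore zero. In particular $\|\zeta\|^2=Z\le\lambda^2$, $\|e\|=sG$ and $\|b\|=\Phi(s)$.

Stretch the competing curve to a curve $\tilde\zeta$ on $[0,T]$. Integration by parts gives

$$\langle\zeta_T,e_T\rangle-\langle\zeta_0,e_0\rangle=\int_0^T\Big(\mu\langle\tilde\zeta_t,\zeta_t\rangle+\vartheta\langle\tilde b_{\vartheta t},e_t\rangle+\sqrt\vartheta\,\tilde\nu_{\vartheta t}\,e_t(t)\Big)dt.$$

For $\zeta$ itself, the right side equals $\int(\mu\lambda^2+G(s\Phi-Q))\,dt$. The Cauchy–Schwarz inequality now yields (13). ∎

Extremals will be assembled from two kinds of arcs.

*Free arcs.* Take $\mu=0$ and $s$ constant. With $y=P(s)t$, equations (10) and (11) hold, with $J=0$, for

$$r=1-2y,\qquad N=G\big((s\Phi-Q)t-Z_0\big),\qquad Z=Z_0(1-2y)+2Wy+(s^2-4W)y^2.\tag{14}$$

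*Contact arcs.* Fix $J$. Let $s(r)$ be a smooth nonincreasing function of $r^2$, with $h(s)>0$, such that

$$(1-r^2)s^2/4+r^2W(s)=\lambda^2+Jh(s).\tag{15}$$

Define $D$ as in (2), so that $D\ge1/(2P)$, and put

$$\dot r=-\frac1D,\qquad\mu=-\frac{2\Phi\,s'(r)}{r\,h^2D}\ge0,\qquad Z=\lambda^2,\qquad N=-\frac{Qr}{2\sigma}.$$

Equations (10) follow from $h'=2\Phi$ and the definition of $D$. The equation for $Z$ is immediate, and that for $M$ follows from $dM/dG=Q/\sigma$. Finally, (15) says that $Mg-ZG-Nr=J$. Differentiating this identity gives the equation for $N$ wherever $r\ne0$.

**Lemma A.6.** *Consider passages of radius $\lambda$ for an end phase ($\chi=1$), or for an inner phase with cosine zero ($\chi=2$). If $\lambda<\lambda_c$, none is admissible. If $\lambda>\lambda_c$, there are strict passages of every duration greater than $\alpha^*_\chi(\lambda)$, and no admissible passage has duration less than $\alpha^*_\chi(\lambda)$.*

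**Proof.** Let $\lambda<\lambda_c$. After a reversal if necessary, $\|\zeta_0\|=\lambda$. For an admissible passage and small $t$, (7) gives the contradiction

$$\|\zeta_t\|^2\ge\lambda^2+\int_0^t\big(\nu^2-2\lambda\Upsilon(\nu)\big)-Ct^{3/2}\ge\lambda^2-h(\lambda)t-Ct^{3/2}>\lambda^2.$$

Now let $\lambda>\lambda_c$. We construct an extremal of duration $T=\alpha^*_\chi(\lambda)$ with $J=0$, $Z_0=(\chi-1)\lambda^2$ and $Z_T=\lambda^2$.

For a large penalty, take one free arc with $s=\bar s$ and $0\le y\le1$. Since $W(\bar s)\le\lambda^2$,

$$Z=Z_0(1-y)^2+2W(\bar s)\,y(1-y)+\lambda^2y^2\le\lambda^2.$$

For a small penalty, we have $s^2/4\le\lambda^2\le W(s)$ on $[s_0,2\lambda]$. By the implicit function theorem, $s(r)$ in (2) is a smooth nonincreasing function of $r^2$. If $\chi=2$, take the whole contact arc.

If $\chi=1$, take the free arc with $s=s(r_0)$ until $r=r_0$, and then the contact arc. On the free arc, $dZ/dy=(1-r)s^2-2(1-2r)W$ decreases linearly to zero. So $Z$ increases there, and $N$ is continuous at the junction by the first equation of (11). Since $J=0$ on both arcs, $Z$ is continuous too.

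In each case, Lemma A.5 gives an admissible passage of duration $T$. At $a=1$, the derivative of $\Upsilon(\nu/\sqrt a)-\Phi/a$ is $h/(2s)>0$. Hence a slight stretch makes the passage strict.

Any admissible passage can also be prolonged by any amount. Reverse it if necessary so that $\|\zeta_0\|=\lambda$, put $q=Q(\lambda)/(2\lambda^2)$, and first follow the curve

$$e^{-qt}\zeta_0+\sqrt{Q(\lambda)}\;e^{-q(t-\cdot)}1_{[0,t]}.$$

It stays on the sphere, and its drift has norm $q\lambda<\Phi(\lambda)$ because $h(\lambda)>0$. Its final point is orthogonal to the target and to all functions supported on later times. An isometric copy of the original passage can therefore follow it. Prolongation preserves strictness, which proves the existence claim.

For the converse, put

$$F(\vartheta,s)=\max_{\tilde\nu}\big(\vartheta s\Upsilon(\tilde\nu)-\sqrt{\vartheta Q(s)}\,\tilde\nu\big).$$

By Lemma A.3, the unique maximizer at $\vartheta=1$ is $\sqrt{Q(s)}$. Hence $F(1,s)=s\Phi-Q$, and the envelope theorem gives $\partial_\vartheta F(1,s)=h/2$. As $F$ is uniformly Lipschitz near $\vartheta=1$, the function $\int_0^TG\,F(\vartheta,s)\,dt$ has derivative $T/2$ there. Thus (13) excludes admissible passages of duration slightly less than $T$. By prolongation, it excludes all shorter ones. ∎

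The last lemma turns strict passages into exact recovery.

**Lemma A.7.** *Assume (A1)–(A3), $\lambda>\lambda_c$, $u_{k-1}^\top u_k\to c_k$, and $(1-\kappa)\alpha_k>1$ for all $k$. Suppose that each phase has a strict passage of duration $\alpha'$, radius $\lambda'$ and, if it is inner, cosine $ac_k$, whenever $(\alpha',\lambda',a)$ is close enough to $(\alpha_k,\lambda,1)$ and $a\le1$. Then the conclusions of Theorem 3.1 hold. Moreover, for each $\eta>0$ there is $c$ such that, whp, for all $\beta$,*

$$R(\beta)-\min R\ge cp\,\max\big\{\|\beta_i-\beta_i^*\|:\ \operatorname{dist}(i,\mathcal A^*)>\eta p\big\}.\tag{16}$$

**Proof.** We may take $\eta$ small. A dual feasible $w$ is built outwards from each change-point.

*Step 1: windows.* Fix $m$ and $k$. Minimize $R$ over those $\beta$ which equal $\beta^*$ outside the window $t_k-m\le i<t_k+m$. The subgradient condition provides $w_i$ in the window and $z_j$ for $|j-t_k|\le m$. They satisfy (4) and $\|z_j\|\le\lambda$, and make the corresponding brackets in (5) vanish. Choose them as measurable functions of the observations in the window. By (6) and Lemma A.1(ii), these $z_j$ equal $\lambda u_k+o_{\mathbb P}(1)$.

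*Step 2: layers.* Continue (4) from the right edge of the window to $j=t_k+\lfloor\eta p\rfloor$, using a clipped variant of the randomized Kaczmarz iteration [16]. Put $\gamma_j=x_j^\top z_j/\|z_j\|$, with any fixed unit vector in place of $z_j/\|z_j\|$ if $z_j=0$. Let $w_j$ be the point of $\partial\rho_\tau(\varepsilon_j)$ nearest to $\lambda\gamma_j$. Proceed symmetrically to the left, with $-x_j$ in place of $x_j$. Given the window, the pairs $(\gamma_j,\varepsilon_j)$ are iid copies of $(\gamma,\varepsilon)$.

Fix $0<d<\min(1/2,\lambda/4,h(\lambda)/3)$. By Lemma A.2, for small $\eta$ we have, whp, $|\,\|z_j\|-\lambda|\le d$ and $\|x_j\|^2\le(1+d)p$ throughout the layers. Then

$$p\big(\|z_{j+1}\|^2-\|z_j\|^2\big)=w_j^2\|x_j\|^2/p-2\|z_j\|\gamma_jw_j\le w_j^2-2\lambda\gamma_jw_j+d(1+2|\gamma_j|).\tag{17}$$

The right sides are the iid steps of a random walk $S$, with mean at most $3d-h(\lambda)<0$. If this walk stays negative, the layer stays strictly inside the ball.

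We also need the value $z$ at the end of a layer. For a bounded deterministic vector $v$, the increments of $\|z_j\|^2$ and $v^\top z_j$ have conditional means

$$p^{-1}\big(Q(\lambda)-2\Phi(\lambda)\|z_j\|\big)+O(p^{-2})\qquad\text{and}\qquad-p^{-1}\Phi(\lambda)\,v^\top z_j/\|z_j\|.$$

Their conditional variances are $O(p^{-2})$ while $|\,\|z_j\|-\lambda|\le d$. The inequalities of Doob and Gronwall give

$$\|z\|=\lambda_\eta+o_{\mathbb P}(1),\qquad v^\top z=a_\eta\lambda_\eta\,v^\top u_k+o_{\mathbb P}(1).\tag{18}$$

Here $\lambda_\eta<\lambda$ and $a_\eta\le1$ are constants, which tend to $\lambda$ and $1$ as $\eta\to0$.

*Step 3: restarting.* Carry out Steps 1 and 2 for each of the window radii $m,2m,\dots,N_0m$. Let $\varpi$ be the probability that $S_j<0$ for all $j\ge1$. It is positive because the drift is negative. Consider the event that both walks of the $l$-th trial are negative for their first $m$ steps. It is determined by the window of radius $(l+1)m$, and has probability at least $\varpi^2$ given the window of radius $lm$. Hence the probability that no trial has both walks negative throughout is at most

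$$(1-\varpi^2)^{N_0}+2N_0\,\mathbb P\Big[\sup_{j\ge m}S_j\ge0\Big].$$

This is arbitrarily small if first $N_0$ and then $m$ are large. Keep a successful trial at each change-point. There are finitely many trials, so (18) remains valid.

If $\kappa=0$, use instead the empty window, with $z_{t_k}=\lambda u_k$. In that case $\gamma_jw_j\ge w_j^2/\lambda>0$, so the middle expression in (17) is negative at every step.

*Step 4: cores.* Call the remaining observations of a phase its core. The values of $z$ at its two ends are now prescribed, being zero at the ends of the sample. They are independent of each other and of the core. By (18), their Gram matrix converges to that of a passage of radius $\lambda_\eta$ and, for an inner phase, cosine $a_\eta^2c_k$. For small $\eta$, a strict passage of this kind exists with duration $\alpha_k-\chi_k\eta$.

Lemma A.4(i) gives $w_i\in\mathcal B_i^\delta$ for which (4) misses the final value by $o_{\mathbb P}(1)$. By (6), $\|z_j\|\le\lambda_\eta+CL^{-1/2}+o_{\mathbb P}(1)$ on the core. The core contains more than $(1+c)p$ uncorrupted observations whp. By Lemma A.2, changing their $w_i$ uniformly by $o_{\mathbb P}(1)$ makes the final value exact. For large $L$ we thus have, whp, $w_i\in\mathcal B_i^{\delta/2}$ and $\|z_j\|\le(\lambda+\lambda_\eta)/2$ on every core.

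*Step 5: conclusion.* The resulting $w$ is dual feasible. All brackets in (5) vanish for the vector that equals the window minimizers inside the windows and $\beta^*$ elsewhere. So the right side of (5) equals $R(\beta)-\min R$. On a core $I$, this gives

$$R(\beta)-\min R\ge c\sum_{i\in I,\ \varepsilon_i=0}|x_i^\top(\beta_i-\phi_k)|+cp\sum_{j-1,\,j\in I}\|\theta_j\|,$$

with $c$ not depending on $m$ or $N_0$. For any $i_0\in I$, Lemma A.2 gives

$$cp\,\|\beta_{i_0}-\phi_k\|\le\sum_{i\in I,\ \varepsilon_i=0}|x_i^\top(\beta_i-\phi_k)|+\sqrt n\,\|X\|\sum_{j-1,\,j\in I}\|\theta_j\|.$$

This proves (16), so every minimizer equals $\beta^*$ on the cores. Outside the windows $\|z_j\|<\lambda$, and (5) forces $\theta_j=0$ there. Every minimizer therefore equals $\beta^*$ outside the windows. ∎

### A.2 Proofs of the theorems

**Proof of Theorem 3.1.** Since $P\le1-\kappa$ and $D\ge1/(2P)$, formulas (1) and (3) give $(1-\kappa)\alpha^*_\chi\ge1$. Lemma A.6 gives a strict passage for each phase, and small stretches and dilations keep it strict. Apply Lemma A.7 with $c_k=0$. ∎

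**Proof of Theorem 3.2.** By Lemma A.6, some phase $k$ has no admissible passage of duration $\alpha_k$. Lemma A.4(ii), with $v_0=\lambda u_{k-1}$ and $v_L=\lambda u_k$, gives $L$ such that $\Psi^0_L\ge c$ whp.

Suppose that a minimizer differs from $\beta^*$ at no more than $\eta p$ indices, and let $w$ be its dual vector from Lemma A.1(i). There is a correct index within $\eta p+1$ on either side of each change-point. By (6) and Lemma A.1(ii),

$$\|z_{t_j}-\lambda u_j\|\le C\sqrt\eta,\qquad j=0,\dots,K+1.\tag{19}$$

At the correct indices, $w_i\in\partial\rho_\tau(\varepsilon_i)$. At the others, replace $w_i$ by any point of $\partial\rho_\tau(\varepsilon_i)$. By (6), this changes each vector $p^{-1}X_l^\top w^l$ by at most $C\sqrt\eta$. Taking for the intermediate $v_l$ the original values of $z$ at the block boundaries, we get $\Psi^0_L\le CL\sqrt\eta$. This is impossible for small $\eta$. ∎

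**Proof of Theorem 3.3.** The derivative of $e^{\omega\tan(\omega/2)}\cos\omega$ has the sign of $\omega\cos\omega-\sin\omega$. The function thus decreases from $1$ to $-\infty$ on $(0,\pi)$, and $\omega_k$ is well defined and continuous in $c_k$.

Use the linear profile, for which $W=s^2/2$. Put $q=\cot(\omega/2)$ and $J=(1-q^2)/4$. Then (15) gives

$$s(r)=\frac{2\lambda}{\sqrt{q^2+r^2}},\qquad D(r)=\frac{1+q^2}{2(q^2+r^2)},\qquad T=\int_{-1}^1D(r)\,dr=\frac\omega{\sin\omega}.$$

Here $G=(q^2+r^2)/(4\lambda^2)$ and $\mu\,dt=-dG/r$. The inner product in (12) is therefore

$$\lambda^2\,\frac{q^2-1}{q^2+1}\exp\int_{-1}^1\frac{1-r}{q^2+r^2}\,dr=\lambda^2e^{\omega\tan(\omega/2)}\cos\omega.$$

For an end phase, the two-arc construction of Lemma A.6 has $J=0$ and $r_0=0$. Its duration is $\frac12+\int_{-1}^0(1+r^2)^{-1}dr=\frac12+\frac\pi4$. Thus every phase has an extremal of duration $\alpha_k^\circ$.

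*(i)* Stretch the passage of Lemma A.5 to a duration near $\alpha_k$. Its controls satisfy $\|b\|\le(1-c)\nu$ and $c\lambda\le\nu\le C\lambda$, uniformly in $\lambda$ and for cosines near $c_k$. When $\kappa=0$, we have $\Upsilon(\nu)/\nu\to1$ as $\nu\to0$. So these passages are strict for all small radii, and Lemma A.7 gives $\check\beta=\beta^*$ whp at some $\lambda_0>0$. For $\lambda<\lambda_0$, the objective is a convex combination of the objective at $\lambda_0$ and the check loss, which vanishes at $\beta^*$. Hence $\beta^*$ remains the unique minimizer.

*(ii)* The Cauchy–Schwarz inequality gives $\Upsilon(\nu)\le\nu$. For an admissible passage of duration $\vartheta\alpha_k^\circ$ with $\vartheta<1$, inequality (13) for the linear profile yields

$$0\le(\vartheta-\sqrt\vartheta)\int_0^TGs\,\tilde\nu_{\vartheta t}\,dt.$$

Both controls must vanish, which is impossible because the endpoints differ. So no admissible passage exists, and the proof of Theorem 3.2 applies. ∎

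**Proof of Theorem 4.1.** *(i)* Lemma A.6 gives strict passages for $\kappa=0$. Since $Q$ and $\Phi$ are continuous in $(s,\kappa_+,\kappa_-)$, these passages remain strict for all small $\kappa$. For small $\kappa$ we also have $h(\lambda)>0$ and $(1-\kappa)\alpha_k>1$.

Choose $M_0$ so large that the errors $\varepsilon_i1_{\{|\varepsilon_i|>M_0\}}$ satisfy (A3) with such a $\kappa$. Let $R_0$ be the objective built from these errors. Then $|R-R_0|\le nM_0$, so $R_0(\check\beta)-\min R_0\le2nM_0$. Inequality (16) for $R_0$ gives the claim.

*(ii)* Define $\Psi^0_L$ for the short phase with $\mathcal B_i^0=\mathcal B$ for all $i$. Lemmas A.6 and A.4(ii), with $\kappa=0$, give $\Psi^0_L\ge c$ whp for some $L$.

Suppose that $\|\check\beta_i-\beta_i^*\|\le\eta\Delta_{\min}$ for all but $\eta p$ indices. Take such indices within $\eta p+1$ on both sides of $t_j$. The direction of the estimated difference between them is within $4\eta$ of $u_j$, so (19) holds again. The dual vector lies in $\mathcal B^n$ whatever the errors are. Hence $\Psi^0_L\le C\sqrt\eta$, which is impossible for small $\eta$. ∎
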